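# Shrunken Conformal Sets: Optimal Decision-Agnostic Robustness in High-Dimensional Gaussian Regression, and a Cryptographic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set can yield valid risk certificates without covering the outcome. For one known decision problem with Gaussian noise of dimension $q$, this lowers the radius of the set from about $\sqrt q$ to a constant. We determine how much of the saving survives when the decision problem is unknown at calibration time. We construct shrunken conformal sets, which are robust in finite samples, under every distribution, for every loss $y^\top z+c(z)$ with $c$ convex on a bounded domain. Consider high-dimensional Gaussian models with known regression function, no dominant signal direction and signal-to-noise ratio $\sigma^2$. There the radius can be brought arbitrarily close to $\tau(\sigma)\sqrt q$, where $\tau^2$ equals $\sigma^2$, $(3\sigma^{2/3}-1)/4$ and $\sigma^2/(1+\sigma^2)$ in three successive regimes. In the isotropic model, no distribution-free method using $e^{o(q)}$ samples has a smaller constant, whatever the shape of its sets. If only efficiently describable problems must be served, polynomially many samples restore a constant radius. However, if one-way functions exist, every polynomial-time method still needs radius about $\sigma\sqrt{q/(1+\sigma^2)}$ on an explicit Gaussian model. This matches our procedure for $\sigma\ge1$ and is within 7% of it otherwise.

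## 1 Introduction

Forecasts of returns, prices or demands are often published as prediction sets. A user who observes a covariate $X$ and receives a set $\mathcal U(X)$ picks the decision $z_{\mathcal U}(X)$ with the smallest worst-case loss over the set. That loss is reported as a risk certificate $r_{\mathcal U}(X)$. The certificate is *robust* if

$$\mathbb P\{\phi(Y,z_{\mathcal U}(X))\le r_{\mathcal U}(X)\}\ge1-\alpha. \tag{1}$$

Coverage of $Y$ implies (1) for every user. Hu et al. (2026) showed how wasteful coverage can be, and proposed Conformal Robustness Control (CRC), which fits the set to (1) directly. With a linear loss and $q$-dimensional Gaussian noise, coverage needs a radius of about $\sqrt q$, whereas (1) needs only $\Phi^{-1}(1-\alpha)$ (see the proof of their Proposition B.2).

CRC is fitted to one decision problem, and by their Theorem 3.1 a decision and a certificate would serve that problem as well as a set does. The distinctive use of a set is to serve problems that the forecaster has not seen. If the Gaussian model is trusted, the small ellipsoid does serve all of them. This raises the question of the present paper: *how small can a set be if it must be robust for every user without trusting the model?*

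The answer depends on the signal-to-noise ratio $\sigma^2$, or equivalently on the explained fraction $R^2=\sigma^2/(1+\sigma^2)$. Define

$$\tau(\sigma)^2=\begin{cases}\sigma^2, & \sigma^2\le 1/8,\\ (3\sigma^{2/3}-1)/4, & 1/8\le\sigma^2\le1,\\ R^2, & \sigma^2\ge1.\end{cases} \tag{2}$$

For losses $y^\top z+c(z)$ with $c$ convex on a bounded domain, we prove the following.

1. **A procedure.** Shrinking a conformal set toward the origin and adding a calibrated margin preserves (1) for every such loss and every distribution (Theorem 3.1). In high-dimensional Gaussian models with known mean function and no dominant signal direction, the radius is at most $(\tau(\sigma)+\varepsilon)\sqrt q$ (Theorem 3.2). Since $\tau<1$, this improves on coverage at every signal strength.

2. **Exact optimality.** In the isotropic Gaussian model, no distribution-free method with $e^{o(q)}$ samples beats the constant $\tau(\sigma)$ (Theorem 3.3). The bound allows randomization, unlimited computation and sets of any shape.

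3. **A computational barrier.** For users whose problems have polynomial description length, polynomially many samples give radius $\Phi^{-1}(1-\alpha)+o(1)$ (Theorem 4.1). If one-way functions exist, every polynomial-time method nevertheless needs radius $(R-o(1))\sqrt q$ on an explicit heteroscedastic Gaussian model (Theorem 4.2). Under a stronger standard assumption, radius $q^{1/2-o(1)}$ is needed even for explicit linear programs in a homoscedastic linear model (Theorem 4.3).

Table 1: Asymptotic radius divided by $\sqrt q$.

| Explained fraction $R^2$ | 0.1 | 0.25 | 0.5 | 0.9 |
|---|---|---|---|---|
| Coverage | 1 | 1 | 1 | 1 |
| Robust for all problems, $\tau(\sigma)$ | 0.33 | 0.52 | 0.71 | 0.95 |
| Robust for one known problem | 0 | 0 | 0 | 0 |

## 2 Related Works

Uncertainty sets of small probability are classical in robust optimization (Ben-Tal et al., 2009). Bertsimas et al. (2018) learn such sets for all decisions at once, without covariates. With covariates, Johnstone & Cox (2021) and Sun et al. (2023) obtain robustness from conformal coverage, and Zhao et al. (2026) bound the resulting loss of efficiency. Kiyani et al. (2025), Chen et al. (2026) and Hu et al. (2026) adapt the set to a given loss. Here the sets depend on covariates, need not cover, and are built without knowing the loss. Zhao et al. (2021) pursue a related goal for risk-neutral users.

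Our statistical lower bound uses the resampling device behind the impossibility results for conditional coverage (Vovk, 2012; Barber et al., 2021). In our setting the adversary has less freedom. It must fix one convex problem for all covariate values, and this restriction produces the curve (2). For $\sigma\ge1$, the shrinkage factor $R^2$ and the squared radius $R^2q$ are familiar from normal-mean estimation (James & Stein, 1961; Pinsker, 1980). Our computational bound combines a pseudorandom function with an error-correcting code, as Degwekar et al. (2019) did for adversarially robust classification. We use list decoding to turn this combination into a convex set with an efficient separation routine.

## 3 Prediction Sets for All Decision Problems

### 3.1 Problem Setup

Outcomes lie in $\mathbb R^d$, norms are Euclidean, and $\mathbb B$ is the closed unit ball. Fix $\alpha\in(0,1/2)$.

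A *decision problem* is a proper, lower semicontinuous, convex function $c$ on $\mathbb R^d$ with bounded domain. Its loss is
$$\phi(y,z)=y^\top z+c(z).$$
If $c$ is zero on a compact convex set $\mathcal Z$ and infinite elsewhere, we speak of the *linear problem over* $\mathcal Z$. The portfolio and battery losses of Hu et al. (2026) both have the form $y^\top z+c(z)$. For the battery, take $z$ to be the net purchase and minimize over the other variables.

For a nonempty compact convex set $\mathcal U$, let $h_{\mathcal U}(z)=\max_{y\in\mathcal U}y^\top z$. Then
$$z_{\mathcal U}\in\arg\min_z\{h_{\mathcal U}(z)+c(z)\},\qquad r_{\mathcal U}=h_{\mathcal U}(z_{\mathcal U})+c(z_{\mathcal U}).$$
Convexity of $\mathcal U$ is no restriction, since taking convex hulls does not change $h_{\mathcal U}$. Ties may be broken by any measurable rule that does not see the test outcome. The certificate holds exactly when $Y^\top z_{\mathcal U}\le h_{\mathcal U}(z_{\mathcal U})$.

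A *method* maps data $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$, a covariate $x$ and an independent random seed to a set $\mathcal U(x)$. It is not told $c$.

**Definition 3.1 (Robustness for a family).** A method is *robust for a family* $\mathcal C$ if (1) holds at $(X_{n+1},Y_{n+1})$ for every $c\in\mathcal C$ and every distribution of the i.i.d. pairs $(X_i,Y_i)_{i\le n+1}$. The probability includes the data and the seed.

We measure conservativeness relative to a regression function $\mu$ by the *radius*
$$\operatorname{rad}\mathcal U(x)=\max_{y\in\mathcal U(x)}\|y-\mu(x)\|=\max_{\|z\|\le1}\{h_{\mathcal U(x)}(z)-\mu(x)^\top z\}.$$
It is the largest premium over the predicted loss that the set charges for a position of unit size.

### 3.2 Shrunken Conformal Sets

Let $\mu$ be any predictor fixed before calibration. Put $m(x)=\mu(x)/\|\mu(x)\|$, with $m(x)=0$ if $\mu(x)=0$, and define the disk
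$$\mathbb D(x)=\{v\in\mathbb B:v^\top m(x)=0\}.$$
For a shrinkage factor $\theta\in(0,1]$, let $\kappa=(1-\theta)/\theta$ and

$$\gamma(\theta)=\max_{0\le w\le1}\frac{w}{1+\kappa w^2}=\begin{cases}\frac12\sqrt{\theta/(1-\theta)},&\theta\le1/2,\\ \theta,&\theta\ge1/2.\end{cases} \tag{3}$$

---
**Algorithm 1** Shrunken conformal set

1. **Input:** predictor $\mu$, factor $\theta$, integer $J\ge1$, and data of even size $n\ge6/\alpha$.
2. Split the indices into halves $I_1,I_2$. Set $j=\lfloor\alpha(n/2+1)/3\rfloor$, $\xi_i=Y_i-\mu(X_i)$ and $m_i=m(X_i)$.
3. Let $N$ be the $j$-th largest of $\|\xi_i\|$, $i\in I_1$.
4. With sums over $I_2$, compute $\delta,a\ge0$ from
$$\delta^2=\frac{J+1}{j}\lambda_{\max}\Big(\sum m_im_i^\top\Big),\qquad a^2=\frac2j\Big[(J+1)\lambda_{\max}\Big(\sum\xi_i\xi_i^\top\Big)+\sum(\xi_i^\top m_i)^2\Big].$$
5. At a covariate $x$, set $E=3N/J+(N+\|\mu(x)\|)\delta$ and $\eta=5E/\theta+a$.
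6. **Output:** $\mathcal U(x)=\theta\mu(x)+\gamma(\theta)N\,\mathbb D(x)+\eta\mathbb B$ if $\eta<N$, and $\mathcal U(x)=\mu(x)+N\mathbb B$ otherwise.
---

For $\theta\ge1/2$, the procedure flattens a conformal ball, multiplies it by $\theta$, and adds a margin.

The reason it works is as follows. A convex user can align a position with the current residual only by moving away from a few fixed reference directions. Such a move is optimal only if it also takes a position on the forecast $\mu(x)$. Shrinkage understates the gain from that position, and the unreported gain pays for the exposure to the residual.

### 3.3 Theoretical Results

**Theorem 3.1 (Finite-sample robustness).** *For every $\mu$, $\theta$ and $J$, Algorithm 1 is robust for the family of all decision problems.*

We assess efficiency along sequences of models indexed by $q\to\infty$, with $d\ge q$ and $\sigma>0$ fixed.

**Condition 3.1.** *$Y\mid X\sim\mathcal N(\mu(X),\Sigma(X))$, where $\Sigma(x)\preceq I_d$, $\operatorname{tr}\Sigma(x)=q$ and $\|\mu(x)\|=\sigma\sqrt q$. Moreover, $\lambda_{\max}(\mathbb E[m(X)m(X)^\top])\to0$.*

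The last requirement says that no fixed direction dominates the signal. Under Condition 3.1, $\|Y-\mu(X)\|/\sqrt q\to1$ in probability, so the coverage radius is asymptotically $\sqrt q$.

**Theorem 3.2 (Radius).** *Assume Condition 3.1 and $n\to\infty$, and run Algorithm 1 with the true $\mu$. For every $\varepsilon>0$ there are $\theta$ and $J$, depending only on $\sigma$ and $\varepsilon$, such that*
$$\mathbb P\{\operatorname{rad}\mathcal U(X_{n+1})\le(\tau(\sigma)+\varepsilon)\sqrt q\}\to1.$$

The *isotropic model* has $d=q$, $X$ uniform on the unit sphere, and $Y=\sigma\sqrt q\,X+\xi$ with independent $\xi\sim\mathcal N(0,I_q)$. It satisfies Condition 3.1.

**Theorem 3.3 (Optimality).** *Let $\log n=o(q)$, and let a method be robust for all linear problems over polytopes. In the isotropic model, for every $0<t<\tau(\sigma)$,*
$$\limsup_{q\to\infty}\mathbb P\{\operatorname{rad}\mathcal U(X_{n+1})\le t\sqrt q\}\le\alpha.$$

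The method in Theorem 3.3 may be designed with full knowledge of the isotropic model. Its radius is forced by the need to remain valid under other distributions.

**Remark 3.1.** The three regimes of (2) correspond to $\theta\downarrow0$, $\theta=1-\sigma^{-2/3}/2$ and $\theta=R^2$. Thus, when $R^2\le1/9$, shrinking the forecast away entirely is asymptotically optimal in radius.

The proofs are in Appendix A.

## 4 Tractable Problems and a Computational Barrier

The polytope in the proof of Theorem 3.3 has more vertices than there are samples. For families of bounded complexity the statistical obstruction disappears.

**Theorem 4.1 (Polynomially many samples suffice).** *Let $\mathcal C$ contain at most $2^S$ decision problems, with $S\ge1$. Let $n$ be even, and suppose that $\Delta=\sqrt{(S+\log n)/n}<\alpha/2$. For each $\mu$ there is a method, robust for $\mathcal C$, with the following property. Whenever $Y\mid X\sim\mathcal N(\mu(X),\Sigma(X))$ with $\Sigma(X)\preceq I_d$, its radius equals $\Phi^{-1}(1-\alpha+2\Delta)$ with probability at least $1-1/n$.*

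Call a compact convex set $\mathcal Z\subseteq\mathbb B$ *tractable* if:

- it contains a ball of radius $2^{-d}$;
- it has a separation routine for rational points, with program length at most $d$ and running time at most $(d+\text{input length})^{c_0}$.

Here $c_0$ is a sufficiently large absolute constant. Linear optimization over such sets takes polynomial time (Grötschel et al., 1988). There are at most $2^{d+1}$ of them, so Theorem 4.1 applies once $n\gg d$. Its method, however, checks every problem in the family.

Call a method *efficient* if:

- $n\le\operatorname{poly}(d)$, and outcomes are read to $d$ binary places;
- $h_{\mathcal U(x)}(z)$ can be computed to within $1$ in polynomial time from the data, $x$, the seed and a rational $z\in\mathbb B$.

Algorithm 1 is efficient when $\mu$ is efficiently computable. Rounding is absorbed by slightly increasing $N,\delta,a$, which its analysis uses only as upper bounds.

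**Condition 4.1.** *One-way functions secure against polynomial-size circuits exist.*

By Håstad et al. (1999) and Goldreich et al. (1986), Condition 4.1 gives *pseudorandom functions*. These are functions $F_K:\{0,1\}^\ell\to\{0,1\}$, with keys of length $\operatorname{poly}(\ell)$, computable in time $\operatorname{poly}(\ell)$. No polynomial-size oracle circuit distinguishes $F_K$, for a random key, from a uniformly random function with non-negligible advantage.

The *code model* is defined for prime $q$, with $d=q^2$ and coordinates indexed by $\mathbb F_q^2$. The covariate $X$ is a uniformly random polynomial over $\mathbb F_q$ of degree less than $L=\lceil\log q\rceil$. The $q$ coordinates $Y_{(i,X(i))}$ are independent $\mathcal N(\sigma,1)$ variables, and all other coordinates are zero. The values $X(i)$ are uniform and pairwise independent, so $\lambda_{\max}(\mathbb E[mm^\top])\le2/q$. Hence Condition 3.1 holds.

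**Theorem 4.2 (Computational barrier).** *Assume Condition 4.1, and fix a rational $\sigma>0$. Let an efficient method be robust for all linear problems over tractable sets. In the code model, for every $t<R=\sigma/\sqrt{1+\sigma^2}$,*
$$\limsup_{q\to\infty}\mathbb P\{\operatorname{rad}\mathcal U(X_{n+1})\le t\sqrt q\}\le\alpha.$$

Lemma A.2 gives $\tau\le1.07R$, and $\tau=R$ for $\sigma\ge1$. So, in the worst case over Condition 3.1, restricting to tractable users improves the constant of efficient methods by at most 7%. When $R^2\ge1/2$ it does not improve it at all. With unlimited computation, the same restriction makes the radius bounded.

The order of the gap does not depend on codes or on implicitly described constraints.

**Condition 4.2.** *There are pseudorandom functions such that each $F_K$ has a Boolean formula of size $\operatorname{poly}(\ell)$.*

This follows from the decisional Diffie–Hellman assumption, or from the hardness of factoring Blum integers (Naor & Reingold, 2004).

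The *factor model* has $d=q$, $k=\lceil\log^2q\rceil$, $X$ uniform on $\{\pm1\}^k$, and
$$Y=(\sigma\sqrt{q/k}\,X,\,0)+\xi,\qquad \xi\sim\mathcal N(0,I_q)\text{ independent of }X.$$
An *explicit linear program* is a linear problem over a bounded coordinate projection of a polyhedron with at most $q^2$ variables and inequalities and $q$-bit coefficients. There are $2^{\operatorname{poly}(q)}$ of these, so Theorem 4.1 again applies with polynomial $n$.

**Theorem 4.3 (Explicit linear programs).** *Assume Condition 4.2, and fix $\sigma>0$. Let an efficient method be robust for all explicit linear programs. In the factor model, for every $\varepsilon>0$,*
$$\limsup_{q\to\infty}\mathbb P\{\operatorname{rad}\mathcal U(X_{n+1})\le q^{1/2-\varepsilon}\}\le\alpha.$$

The proofs are in Appendix B.

## 5 Conclusion and Discussion

In the Gaussian models studied here, dropping coverage saves a factor of order $\sqrt q$ when the decision problem is known. When it is unknown and the sample is subexponential, the worst-case saving in radius is the constant factor $1/\tau(\sigma)$, and shrinkage attains it. Under standard cryptographic assumptions, the order $\sqrt q$ persists for efficient forecasters even when all users are efficient.

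The efficiency results are asymptotic, take $\mu$ as known, and concern the worst direction. A particular user may pay much less than the radius. Three questions remain open: the optimal radius when $\log n$ is proportional to $q$, the exact computational constant for $\sigma<1$, and whether a sharp computational bound holds in the isotropic model.

## A Proof of Main Results in Section 3.3

### A.1 Proof of Theorem 3.1

Fix a problem $c$. For $l=0,\dots,J$, let $\rho_l=3Nl/J$, and let $z_l$ minimize $c(z)+\rho_l\|z\|$. By the subdifferential sum rule there is $e_l\in\mathbb B$ with
$$z_l=\|z_l\|e_l,\qquad-\rho_le_l\in\partial c(z_l).$$
These reference directions depend only on $c$ and $N$.

**Lemma A.1.** *Fix $x$ and $Y$, and write $m=m(x)$ and $\xi=Y-\mu(x)$. Suppose that*
$$\|\xi\|\le N,\qquad\max_l|m^\top e_l|\le\delta,\qquad|\xi^\top m|+\max_l|\xi^\top e_l|\le a. \tag{4}$$
*Then every minimizer $\bar z$ of $h_{\mathcal U(x)}+c$ satisfies $Y^\top\bar z\le h_{\mathcal U(x)}(\bar z)$.*

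*Proof.* If $\eta\ge N$, the set contains $Y$. If $\bar z=0$, there is nothing to prove. Otherwise put $z=\bar z/\|\bar z\|$, $s=\|\mu(x)\|$ and $g=\gamma(\theta)N\le N$.

By the sum rule, some $y\in\mathcal U(x)$ maximizes $y^\top z$ and satisfies $-y\in\partial c(\bar z)$. A maximizer over a Minkowski sum is a sum of maximizers. Hence, for some $v\in\mathbb D(x)$,
$$y=\theta sm+gv+\eta z,\qquad z=-bm+\nu v,$$
where $b=-m^\top z\in[-1,1]$ and $\nu=\|z+bm\|\in[0,1]$. In particular,
$$h_{\mathcal U(x)}(z)=y^\top z=-\theta sb+g\nu+\eta. \tag{5}$$
Let $G=g+\nu\eta\le2N$ and $E_0=(N+s)\delta\le E\le\eta$. Since $y=Gv+(\theta s-\eta b)m$, assumption (4) gives, for every $l$,
$$|y^\top e_l-Gv^\top e_l|\le E_0,\qquad z^\top e_l\le\nu v^\top e_l+\delta. \tag{6}$$

*Step 1: choosing a reference.* By (6), $y^\top e_J\le2N+E_0\le\rho_J$. Let $l$ be the least index with $y^\top e_l\le\rho_l$. Set $p=0$ if $l=0$, and $p=(v^\top e_{l-1})_+$ otherwise. When $l\ge1$, minimality gives $\rho_{l-1}<y^\top e_{l-1}\le Gp+E_0$. In both cases,
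$$\rho_l\le Gp+E. \tag{7}$$
Combining (6) and (7),
$$G\,z^\top e_l\le\nu(\rho_l+E_0)+2N\delta\le\nu Gp+4E. \tag{8}$$

*Step 2: the position on the forecast.* Monotonicity of $\partial c$ gives $(y-\rho_le_l)^\top(\bar z-z_l)\le0$. Therefore
$$y^\top\bar z\le\rho_le_l^\top\bar z+\|z_l\|(y^\top e_l-\rho_l)\le\rho_le_l^\top\bar z.$$
Divide by $\|\bar z\|$, and use (7), (8) and $z^\top e_l\le1$:
$$y^\top z\le(Gp+E)(z^\top e_l)_+\le\nu Gp^2+5E\le g\nu p^2+\eta+5E.$$
With $w=\sqrt{1-p^2}$, comparison with (5) yields
$$\theta sb\ge g\nu w^2-5E. \tag{9}$$

*Step 3: the exposure to the residual.* If $p>0$, then $\|v-pe_{l-1}\|^2\le1-p^2$. If $p=0$, then $\|v\|\le1=w$. In either case (4) gives $\xi^\top z\le a+\nu Nw$. By (5) and (9),
$$\begin{aligned}h_{\mathcal U(x)}(z)-Y^\top z&=(1-\theta)sb+g\nu+\eta-\xi^\top z\\&\ge\nu N\big[\gamma(\theta)(1+\kappa w^2)-w\big]+\big[\eta-5\kappa E-a\big].\end{aligned}$$
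The first bracket is nonnegative by (3), and the second because $\kappa\le1/\theta$. $\square$

It remains to show that (4) holds at the test point with probability at least $1-\alpha$. A fresh variable exceeds the $j$-th largest of $n/2$ i.i.d. copies with probability at most $j/(n/2+1)\le\alpha/3$. This handles the first inequality in (4).

Now condition on the data in $I_1$, which fixes the $e_l$. Apply the same fact on $I_2$ to the two scores
$$T_1=\sum_l(m^\top e_l)^2,\qquad T_2=(\xi^\top m)^2+\sum_l(\xi^\top e_l)^2.$$
The $j$-th largest of a list of nonnegative numbers is at most their sum divided by $j$. So the $j$-th largest values of $T_1$ and $T_2$ are at most $\delta^2$ and $a^2/2$, respectively. The bounds $T_1\le\delta^2$ and $T_2\le a^2/2$ imply the other two inequalities in (4). A union bound completes the proof. $\square$

### A.2 Properties of the Constant

**Lemma A.2.**

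1. $\inf_{0<\theta\le1}\{(1-\theta)^2\sigma^2+\gamma(\theta)^2\}\le\tau^2$.
2. *There is $\omega\in(0,1/\sigma]$ such that $Q(k):=k^2+\omega(\sigma-k)(1-\omega k)\ge\tau^2$ for all $k\le\sigma$.*
3. $\tau\le\sigma$ *and* $\tau\le1.07R$.

*Proof.* For (1), substitute the values of $\theta$ from Remark 3.1.

For (2), first let $\sigma^2\le1/8$ and take $\omega=1/(2\sigma)$. For $k\le\sigma$,
$$Q(k)-\sigma^2=(\sigma-k)(\omega-\omega^2k-\sigma-k)\ge(\sigma-k)\Big(\frac1{4\sigma}-2\sigma\Big)\ge0.$$
In the other regimes, use
$$\min_{k\in\mathbb R}Q(k)=\omega\sigma-\frac{\omega^2(1+\omega\sigma)^2}{4(1+\omega^2)}.$$
This equals $\tau^2$ for $\omega=\sigma^{-1/3}$ when $1/8\le\sigma^2\le1$, and for $\omega=1/\sigma$ when $\sigma\ge1$.

Claim (3) is immediate in the first and third regimes. In the second, put $u=\sigma^{2/3}\in[1/2,1]$. Then $4(\sigma^2-\tau^2)=(2u-1)^2(u+1)\ge0$. The ratio $\tau^2/R^2=(3u-1)(1+u^{-3})/4$ is largest at the root $u\approx0.5437$ of $u^3+u^2+u=1$, where it is below $1.14<1.07^2$. $\square$

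### A.3 Proof of Theorem 3.2

Given $X$, the variable $\|\xi\|^2$ has mean $q$ and variance at most $2q$. Since $j/n\to\alpha/6$, it follows that $N/\sqrt q\to1$ in probability.

For i.i.d. vectors $V_i$, bounding the operator norm of the sampling error by its Frobenius norm gives
$$\mathbb E\,\lambda_{\max}\Big(\frac2n\sum_{i\in I_2}V_iV_i^\top\Big)\le\lambda_{\max}(\mathbb E[VV^\top])+\sqrt{2\,\mathbb E\|V\|^4/n}.$$
Taking $V=m$ shows that $\delta=o_P(1)$. Taking $V=\xi$, and using $\mathbb E\|\xi\|^4\le3q^2$ and $\mathbb E(\xi^\top m)^2\le1$, shows that $a=o_P(\sqrt q)$. Hence $\eta/\sqrt q\to15/(\theta J)$ in probability.

If $J>15/\theta$, then $\eta<N$ with probability tending to one. Since $\mathbb D(x)$ is orthogonal to $\mu(x)$,
$$\frac{\operatorname{rad}\mathcal U(X_{n+1})}{\sqrt q}\le\sqrt{(1-\theta)^2\sigma^2+\gamma(\theta)^2}+\frac{15}{\theta J}+o_P(1).$$
Choose $\theta$ by Lemma A.2(1), and then take $J$ large. $\square$

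### A.4 Proof of Theorem 3.3

Divide outcomes and sets by $\sqrt q$. Take $\omega$ from Lemma A.2, and fix $\Lambda>5t/(\tau^2-t^2)$. Constants in $O(\cdot)$ depend only on $\sigma$ and $t$.

*Step 1: a random distribution and a random problem.* Let $M=q(n+1)^2$, so that $\log M=o(q)$. Draw $m_1,\dots,m_M$ uniformly from the sphere and $\zeta_1,\dots,\zeta_M,e$ from $\mathcal N(0,I_q/q)$, all independently. Let $P$ be uniform on the atoms $(m_i,\sigma m_i+\zeta_i)$, and let
$$\mathcal Z=e+\Lambda\operatorname{conv}\{0,\ \zeta_1-\omega m_1,\ \dots,\ \zeta_M-\omega m_M\}.$$
Call it a *failure* if every minimizer over $\mathcal Z$ violates its certificate. For each realization of $(P,\mathcal Z)$, failure has probability at most $\alpha$.

The $n+1$ sampled atoms are distinct with probability at least $1-1/q$. Condition on this event and relabel them as $1,\dots,n+1$. They now form an i.i.d. sample from the isotropic model, and failure has probability at most $\alpha+o(1)$.

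Write $m=m_{n+1}$, $\zeta=\zeta_{n+1}$, $\mathcal U=\mathcal U(m)$ and $h=h_{\mathcal U}$. The pair $(e,\zeta)$ is independent of the seed and of all the other vectors, and these determine $\mathcal U$. We show that, outside an event of probability $o(1)$, $\operatorname{rad}\mathcal U\le t$ implies failure.

*Step 2: two events of high probability.* Fix a small $\epsilon>0$. By concentration and a union bound, with probability $1-o(1)$:

(a) all $2M+1$ vectors have squared norms within $\epsilon$ of $1$, and pairwise inner products at most $\epsilon$ in absolute value.

Next let
$$V=\Lambda\operatorname{conv}\big(\{0,-\omega m\}\cup\{\zeta_i-\omega m_i:i\ne n+1\}\big).$$
Condition on everything except $(e,\zeta)$. Assume that $\operatorname{rad}\mathcal U\le t$ and that $\|\zeta_i\|\le2$ for $i\ne n+1$. Then $h$ is $(\sigma+t)$-Lipschitz.

For fixed $v\in V$ and $u\in\mathbb R^2$ with $\|u\|^2\le1+\Lambda^2$, the mean of $h(v+u_1e+u_2\zeta)$ depends only on $v$ and $\|u\|$. By Gaussian concentration, a deviation of any fixed size from this mean has probability $e^{-\Omega(q)}$.

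By Maurey's lemma (Vershynin, 2018, Corollary 0.0.4), the convex hull of $M+1$ points of diameter $D$ has an $\epsilon'$-net of size $(M+1)^{\lceil D^2/\epsilon'^2\rceil}$. For $V$ and fixed $\epsilon'$, this is $e^{o(q)}$. Take a union bound over nets for $v$ and $u$, and use Lipschitz continuity on the event $\|e\|,\|\zeta\|\le2$. With conditional probability $1-o(1)$, uniformly in the conditioning, we obtain:

(b) $|h(v+u_1e+u_2\zeta)-h(v+u_1'e+u_2'\zeta)|\le\epsilon$ whenever $v\in V$ and $\|u\|^2=\|u'\|^2\le1+\Lambda^2$.

*Step 3: reduction to five numbers.* Assume (a), (b) and $\operatorname{rad}\mathcal U\le t$, and suppose that some minimizer $z$ satisfies its certificate $r=h(z)$. Write $z=e+\lambda\zeta+v$, where $\lambda\in[0,\Lambda]$ is the weight on $\zeta-\omega m$ and $v\in V$.

By the minimax theorem, there is $y\in\mathcal U$ with $r=y^\top z=\min_{z'\in\mathcal Z}y^\top z'$. Put
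$$A=y^\top e,\qquad B=y^\top\zeta,\qquad k=\sigma-y^\top m.$$
The following inequalities hold up to errors $O(\epsilon)$:
$$k^2+A^2+B^2\le t^2, \tag{10}$$
$$\lambda(1-\omega\sigma)\le r\le\min\{A,\ A+\Lambda(B-\omega(\sigma-k))\}, \tag{11}$$
$$A+\lambda B\ge\sqrt{1+\lambda^2}\sqrt{A^2+B^2}. \tag{12}$$

- Inequality (10) follows from $\|y-\sigma m\|\le t$ and (a).
- In (11), the left side is the realized loss $(\sigma m+\zeta)^\top z$, by (a). The right side compares $z$ with the points $e$ and $e+\Lambda(\zeta-\omega m)$ of $\mathcal Z$.
- For (12), take $u'$ of length $\sqrt{1+\lambda^2}$ in the direction of $(A,B)$. By (b), $y^\top z=h(z)\ge y^\top(v+u_1'e+u_2'\zeta)-\epsilon$.

*Step 4: the system has no solution.* The five numbers $(\lambda,A,B,k,r)$ lie in a bounded set. If the system were solvable for arbitrarily small $\epsilon$, compactness would give an exact solution. Consider such a solution.

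Equality holds in the Cauchy–Schwarz inequality (12), so $A\ge0$ and $B=\lambda A\ge0$. Multiplying $\lambda(1-\omega\sigma)\le A$ by $A$ gives $A^2\ge(1-\omega\sigma)B$. Since $\omega\sigma\le1$, we have $r\ge0$. Then (11) and $A\le t$ give
$$B\ge B_0-t/\Lambda,\qquad B_0:=\omega(\sigma-k).$$
Here $B_0\in[0,2]$, because $|k|\le t<\sigma$. The function $\psi(B)=(1-\omega\sigma)B+B^2$ is increasing on $[0,\infty)$ and $5$-Lipschitz on $[0,2]$. By (10) and Lemma A.2(2),
$$t^2\ge k^2+\psi(B)\ge k^2+\psi(B_0)-\frac{5t}\Lambda=Q(k)-\frac{5t}\Lambda\ge\tau^2-\frac{5t}\Lambda>t^2.$$
This is a contradiction. Hence, for a small fixed $\epsilon$, the events (a), (b) and $\operatorname{rad}\mathcal U\le t$ together imply failure. Therefore $\mathbb P\{\operatorname{rad}\mathcal U\le t\}\le\alpha+o(1)$. $\square$

## B Proof of Results in Section 4

### B.1 Proof of Theorem 4.1

Let $t_0=\Phi^{-1}(1-\alpha+2\Delta)>0$. The norm is affine on the segment between any two minimizers of $\mu(x)^\top z+t_0\|z\|+c(z)$. So all nonzero minimizers share a unit direction $u_c(x)$; put $u_c(x)=0$ if there are none. The ball $\mu(x)+t_0\mathbb B$ can give a violation only on the event
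$$H_c=\{(Y-\mu(X))^\top u_c(X)>t_0\}.$$

The method outputs this ball if, on the first half of the data, every $H_c$ has frequency at most $\alpha-\Delta$. Otherwise it outputs the split conformal ball with miscoverage $\alpha-\Delta$, calibrated on the second half.

Fix $c$ and a distribution. The choice between the two balls is independent of the second half and of the test point. If $\mathbb P(H_c)\le\alpha$, each ball has violation probability at most $\alpha$. If $\mathbb P(H_c)>\alpha$, Hoeffding's inequality shows that the small ball is chosen with probability at most $e^{-n\Delta^2}\le\Delta$. The total violation probability is again at most $\alpha$.

In the Gaussian model, $\mathbb P(H_c)\le\alpha-2\Delta$ for every $c$. The small ball is therefore rejected with probability at most $2^Se^{-n\Delta^2}\le1/n$. $\square$

### B.2 Proof of Theorem 4.2

We build a distribution that looks like the code model, together with a tractable problem in which no decision earns more than about $\epsilon\sqrt q$. A small set would certify a larger gain.

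Choose positive rationals $\lambda<(1+\sigma^2)^{-1/2}$ and $\epsilon$ with $\lambda\sigma-2\epsilon>t$. Let $p=\lceil\sqrt q\rceil$, and take $q$ large.

*Step 1: pseudorandom outcomes.* Fix a polynomial-time sampler that turns uniform bits into a number in $[-L,L]$ with $d$ binary places, whose law is within total variation $q^{-\omega(1)}$ of a rounded $\mathcal N(\sigma,1)$ variable. This is possible because the Gaussian mass outside $[-L,L]$ is $e^{-\Omega(\log^2q)}$.

Let $\ell=\lfloor q^\beta\rfloor$, with $\beta>0$ so small that the key length and evaluation time of $F_K$ are at most $q$. Given $F:\{0,1\}^\ell\to\{0,1\}$, let $W(x,i)$ be the sampler's output on the bits $F(x,i,1),F(x,i,2),\dots$. These arguments need only $O(\log^2q)$ bits.

Define vectors $Y_x,z_x\in\mathbb R^d$, supported on the graph of the polynomial $x$, by
$$(Y_x)_{(i,x(i))}=W(x,i),\qquad(z_x)_{(i,x(i))}=\frac\lambda p\big(\sigma(W(x,i)-\sigma)-1\big).$$
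Let $P_F$ be the law of $(X,Y_X)$ for uniform $X$, and let
$$\mathcal Z_F=\Big\{z\in\mathbb B:\ \sum_{s\in\mathbb F_q}|z_{(i,s)}|\le\frac{L^2}p\ \text{ for all }i,\qquad Y_x^\top z\ge-\epsilon p\ \text{ for all }x\Big\}.$$

*Step 2: $\mathcal Z_{F_K}$ is tractable.* The set contains $2^{-d}\mathbb B$. The norm constraint and the $q$ row constraints are checked directly. Suppose that $z$ satisfies them.

Mark the point $(i,s)$ if $|z_{(i,s)}|\ge\epsilon/(2Lp)$. At most $T=2qL^3/\epsilon$ points are marked. If $Y_x^\top z<-\epsilon p$, then
$$\sum_i|z_{(i,x(i))}|>\epsilon p/L.$$
Unmarked points contribute at most $\epsilon p/(2L)$ to this sum, and each marked point contributes at most $L^2/p$. So the graph of $x$ contains more than $\epsilon q/(2L^3)$ marked points. For large $q$ this exceeds $\sqrt{LT}$.

Given at most $T$ points of $\mathbb F_q^2$, the algorithm of Guruswami & Sudan (1999) lists all polynomials of degree less than $L$ that pass through more than $\sqrt{LT}$ of them, in time $\operatorname{poly}(q,T)$. Checking the constraint of each listed polynomial completes the separation routine. The program consists of the key, $q$, and a fixed amount of code.

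*Step 3: what robustness forces.* Call $x$ *typical* if
$$\|z_x\|\le1,\qquad Y_x^\top z_x\ge-\epsilon p,\qquad\mu(x)^\top z_x\le-(\lambda\sigma-\epsilon)p.$$
The entries of $z_x$ are at most $L^2/p$ in absolute value. Two distinct graphs share fewer than $L$ points, so $|Y_{x'}^\top z_x|\le L^4/p\le\epsilon p$ for $x'\ne x$. Hence $z_x\in\mathcal Z_F$ whenever $x$ is typical.

Fix a key, and run the method under $P_{F_K}$, with test covariate $x$. Every decision in $\mathcal Z_{F_K}$ has loss at least $-\epsilon p$. Robustness therefore gives $r_{\mathcal U}(x)\ge-\epsilon p$ with probability at least $1-\alpha$. For typical $x$, this implies $h_{\mathcal U(x)}(z_x)\ge-\epsilon p$.

Let $\hat h$ be the computed value of $h_{\mathcal U(x)}(z_x)$. For every key, the event
$$\{x\text{ is not typical}\}\cup\{\hat h\ge-\epsilon p-1\} \tag{13}$$
thus has probability at least $1-\alpha$.

*Step 4: transfer to the code model.* A polynomial-size circuit with oracle access to $F$ can generate the sample, run the method and test (13). By pseudorandomness, (13) has probability at least $1-\alpha-o(1)$ when $F$ is uniformly random.

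There are $q^L$ covariate values, so the $n+1$ sampled ones are distinct with probability $1-o(1)$. For random $F$, the sample is therefore within total variation $o(1)$ of a rounded sample from the code model. For $g\sim\mathcal N(0,1)$,
$$\mathbb E(\sigma g-1)^2=1+\sigma^2,\qquad\mathbb E(\sigma+g)(\sigma g-1)=0,\qquad\mathbb E\,\sigma(\sigma g-1)=-\sigma.$$
By the law of large numbers, $x$ is typical with probability $1-o(1)$. Consequently, with probability at least $1-\alpha-o(1)$ in the code model,
$$\operatorname{rad}\mathcal U(x)\ge h_{\mathcal U(x)}(z_x)-\mu(x)^\top z_x\ge(\lambda\sigma-2\epsilon)p-2>t\sqrt q.\qquad\square$$

### B.3 Proof of Theorem 4.3

We may assume $\varepsilon<1/2$. Put $s=\sigma\sqrt{q/k}$, $p=q-k$ and $b=\sqrt{2/\pi}$. Take $\ell=\lfloor q^\beta\rfloor$ with $\beta$ so small that every $F_K$ has an AND/NOT formula of size at most $S=\lfloor q^{\varepsilon/2}\rfloor$. Let $f(x)\in\{\pm1\}^p$ have entries $f_j(x)=2F_K(x,j)-1$.

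*Step 1: the linear program.* Relax the $p$ formulas in the standard way, with one variable in $[0,1]$ for each input and each gate. A NOT gate imposes $w=1-u$. An AND gate imposes $w\le u$, $w\le v$ and $w\ge u+v-1$.

Fix a Boolean input $x$. The deviation of each gate variable from its value at $x$ is at most the sum of the deviations of that gate's inputs. Rescale inputs and outputs to $[-1,1]$, and let $\mathcal K$ be the polytope of feasible input–output pairs $(a,o)$. It contains every $(x,f(x))$. By induction over the formulas,
$$|o_j-f_j(x)|\le S(k-x^\top a)\qquad\text{for all }(a,o)\in\mathcal K\text{ and all }x,j. \tag{14}$$

Let $\mathcal Z$ consist of the vectors $(u/s,v/b)\in\mathbb R^k\times\mathbb R^p$ such that
$$\|u\|_\infty\le pS,\qquad\|v\|_\infty\le1,\qquad\min_{(a,o)\in\mathcal K}(u^\top a+v^\top o)\ge p-pSk.$$
By linear programming duality, $\mathcal Z$ is a projection of a polyhedron with $O(qS)$ variables and inequalities. Rounding $1/s$ and $1/b$ to $O(\log q)$ digits makes it an explicit linear program, and changes the inner products below by $o(1)$.

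By (14), the choice $u=-pSx$, $v=f(x)$ is feasible. Call the resulting decision $z_x$. It satisfies $\mu(x)^\top z_x=-pSk$. Every $z\in\mathcal Z$ has norm at most some $D=O(Sk\sqrt q)$, and $D=o(p)$.

*Step 2: what robustness forces.* Let $g\sim\mathcal N(0,I_k)$ and $g'\sim\mathcal N(0,I_p)$ be independent of each other and of $X$. Consider the outcome
$$Y=\big(sX+g,\ (f_j(X)|g_j'|)_{j\le p}\big).$$
Its conditional mean is $(sX,bf(X))$, and its conditional covariance is at most $I_q$. Given $X$, every $z\in\mathcal Z$ therefore has expected loss at least $p-pSk$ and variance at most $D^2$.

The chosen decision does not depend on the test values of $g$ and $g'$. By Chebyshev's inequality, its loss is at least $p/2-pSk$ with probability $1-o(1)$. Since $h_{\mathcal U(x)}(z_x)\ge r_{\mathcal U}(x)$, robustness gives, uniformly over keys,
$$\mathbb P\{h_{\mathcal U(x)}(z_x)-\mu(x)^\top z_x\ge p/2\}\ge1-\alpha-o(1). \tag{15}$$

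*Step 3: transfer to the factor model.* With oracle access to $F$, a polynomial-size circuit can simulate the rounded sample up to negligible error, and can compute the difference in (15) to within $O(D)$. Replace $F_K$ by a uniformly random function. By pseudorandomness, (15) persists with threshold $p/2-O(D)\ge p/3$.

Since $n^2/2^k\to0$, the sampled covariates are distinct with probability $1-o(1)$. The signs $f_j(X_i)$ are then independent and uniform, so the sample is within total variation $o(1)$ of a sample from the factor model. In that model, with probability at least $1-\alpha-o(1)$,
$$\operatorname{rad}\mathcal U(x)\ge\frac p{3D}=\Omega\Big(\frac{\sqrt q}{Sk}\Big)>q^{1/2-\varepsilon}.\qquad\square$$
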